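# The Logarithmic Cheeger Inequality: A short proof and the best constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a direct proof of Kienitz's logarithmic Cheeger inequality for reversible sub-Markov kernels on general state spaces. The proof applies the co-area formula once, with the weight $w(t)=\mathbb E_\pi|f-t|$. It needs neither Cheeger's inequality nor Rothaus's centring lemma nor an $L^1$ logarithmic-Sobolev inequality. Refining one scalar estimate replaces the constant $\ln(2)/(4\sqrt2)$ by $(\ln 2)^2/2$, which is best possible. We also derive Kienitz's path bound on the spectral gap by a condensed form of the classical argument.

*Key words:* Log-Sobolev Constant; Isoperimetry; Co-area Formula; Spectral Gap

## 1 Introduction and Framework

This note concerns lower bounds on the logarithmic-Sobolev constant of a chain in terms of the flow across the boundaries of sets.

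Let $(S,\mathcal S,\pi)$ be a probability space and $K$ a kernel with $K(x,S)\le1$. It may govern a discrete-time chain or the jump process with semigroup $\exp(-t(I-K))$. Put $Q(dx,dy)=\pi(dx)K(x,dy)$. Throughout we assume:

**(A)** Both marginals of $Q$ are bounded above by $\pi$.

This holds if $K$ is reversible with respect to $\pi$, and also if $\pi$ is merely stationary.

We use the normalisations of Kienitz [K 00]. For $f\in L^2(\pi)$ let

$$
\mathcal E(f,f)=\int (f(x)-f(y))^2\,Q(dx,dy),\qquad
\mathcal L_\pi[f]=\int f^2\ln\frac{f^2}{\|f\|_2^2}\,d\pi ,
$$

where norms are taken with respect to $\pi$. The *spectral gap* and the *logarithmic-Sobolev constant* are

$$
\lambda_1=\inf_f\frac{\mathcal E(f,f)}{\operatorname{Var}_\pi[f]},\qquad
\alpha=\inf_f\frac{\mathcal E(f,f)}{\mathcal L_\pi[f]},
$$

the infima running over functions for which the denominator is positive and finite. The boundary of a set is $\partial A=(A\times A^c)\cup(A^c\times A)$, so that $Q(\partial A)=\mathcal E(1_A,1_A)$. The two isoperimetric constants are

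$$
I_K=\inf_A\frac{Q(\partial A)}{\pi(A)\pi(A^c)},\qquad
I_K^{\ln}=\inf_A\frac{Q(\partial A)}{\pi(A)\ln(1/\pi(A))}.
$$

Here $0<\pi(A)<1$, and we suppose that such a set exists.

Our main subject is the *logarithmic Cheeger inequality*, announced in the introduction of [K 00] and stated there as Theorem 7.2:

$$
\frac{\ln 2}{4\sqrt2}\,(I_K^{\ln})^2\le\alpha\le I_K^{\ln}. \tag{1}
$$

The argument in [K 00] imports three results:

- the equivalence between isoperimetry and an $L^1$ logarithmic-Sobolev inequality, from Rothaus [R 85];
- Rothaus's centring lemma $\mathcal L_\pi[f]\le\mathcal L_\pi[f-\mathbb E_\pi f]+2\operatorname{Var}_\pi[f]$;
- the Cheeger inequality of Lawler and Sokal [LS 88].

It arrives at $2\alpha\ge\lambda_1I_K^{\ln}/(\sqrt{\lambda_1}+I_K^{\ln})$ and $\lambda_1\ge\frac{\ln2}{8}(I_K^{\ln})^2$. Substituting the second estimate into the first gives the constant $0.033\ldots$, whereas (1) asserts $0.122\ldots$.

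In Section 2 we prove (1), with the constant $0.132\ldots$, using none of these three results. We differentiate the entropy along the truncations $f\wedge t$. The term which would call for a Poincaré inequality then cancels exactly against a term in the norm of the co-area weight. Section 3, which is not needed for (1), obtains the best constant $(\ln2)^2/2=0.240\ldots$ by the same method.

Section 4 treats the other principal result of [K 00], the path bound on $\lambda_1$ in its Theorem 3.1. There we only shorten the presentation. The argument is that of Diaconis and Stroock [DS 91] and Sinclair [S 92], carried to continuous spaces in [K 00] and by Yuen [Y 00].

Besides [K 00], the closest earlier work is that of Houdré [H 01] on mixed and isoperimetric estimates of $\alpha$ for graphs and Markov chains. For finite chains, $\alpha$ can also be bounded through Gaussian isoperimetry, capacities or Dirichlet eigenvalues; see [HP 16] and [M 23, Sections 1.2 and 3]. Those finer bounds give (1) up to a universal factor. Combining the co-area formula with the Cauchy-Schwarz inequality is the standard approach to Cheeger inequalities, as in [LS 88]. What we add is the choice of weight and the resulting cancellation.

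## 2 Log-Sobolev and Isoperimetry

We first compare the two isoperimetric constants. The convex function $\ln(1/a)$ agrees with the linear function $2\ln(2)(1-a)$ at $a=\frac12$ and $a=1$, so it dominates it for $a\le\frac12$. Applying this to the smaller of $A$ and $A^c$ gives

$$
I_K\ge 2\ln(2)\,I_K^{\ln}. \tag{2}
$$

**Theorem 2.1** *Under assumption (A),*

$$
\frac{2(\ln2)^2}{(2+\ln2)^2}\,(I_K^{\ln})^2\le\alpha\le I_K^{\ln}.
$$

*The constant on the left exceeds $0.13$, so (1) holds.*

**Proof:**
The upper bound comes from taking $f=1_A$. For the lower bound we may assume $I_K^{\ln}>0$. Replacing $f$ by $|f|\wedge n$ does not increase $\mathcal E(f,f)$, and $\mathcal L_\pi[|f|\wedge n]\to\mathcal L_\pi[f]$ by monotone convergence. So let $0\le f\le T$, where $T=\operatorname{ess\,sup}f\in(0,\infty)$. Put

$$
u(t)=\pi(f>t),\qquad r(t)=\|f\wedge t\|_2,\qquad
\ell(t)=\mathbb E_\pi(t-f)^+,\qquad w(t)=\mathbb E_\pi|t-f| .
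$$

The function $w$ is convex and $0\le\ell\le w$. We use the layer-cake formula

$$
\mathbb E_\pi\varphi(f\wedge t)=\varphi(0)+\int_0^t\varphi'(s)u(s)\,ds
$$

for Lipschitz functions $\varphi$ on $[0,T]$.

*The entropy.* The function $t\mapsto\mathcal L_\pi[f\wedge t]$ is locally Lipschitz on $(0,T]$ and tends to $0$ as $t\to0$. By the layer-cake formula its derivative is, almost everywhere,

$$
2tu\,(\ln t^2+1)-2tu\,(\ln r^2+1)=4ut\ln(t/r).
$$

We have $t\sqrt u\le r\le t$ and $r\ge\mathbb E_\pi(f\wedge t)=t-\ell$. Since $r\ln(t/r)\le t-r$, it follows that

$$
t\ln\frac tr\le(t-r)\Big(1+\ln\frac tr\Big)\le\ell\Big(1+\frac12\ln\frac1u\Big),\qquad 0<t<T. \tag{3}
$$

Therefore

$$
\mathcal L_\pi[f]=\int_0^T4ut\ln\frac tr\,dt\le\int_0^T\Big(4\ell u+2wu\ln\frac1u\Big)dt. \tag{4}
$$

*The norm of the weight.* The function $w-\ell=\mathbb E_\pi(f-t)^+$ has derivative $-u$ and falls from $w(0)$ to $0$ on $[0,T]$. Hence $w(0)^2=\int_0^T2(w-\ell)u\,dt$. As $w'=1-2u$ almost everywhere, the layer-cake formula gives

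$$
\|w\circ f\|_2^2=w(0)^2+\int_0^T2w(1-2u)u\,dt=\int_0^T\big(4wu(1-u)-2\ell u\big)\,dt. \tag{5}
$$

*The co-area formula.* We use in turn Fubini's theorem, the trapezoid (Hermite-Hadamard) bound for the convex function $w$, and the Cauchy-Schwarz inequality together with (A):

$$
\begin{aligned}
\int_0^Tw(t)\,Q(\partial\{f>t\})\,dt
&=\int\Big|\int_{f(x)}^{f(y)}w(t)\,dt\Big|\,Q(dx,dy)\\
&\le\int|f(x)-f(y)|\,\frac{w(f(x))+w(f(y))}2\,Q(dx,dy)\\
&\le\mathcal E(f,f)^{1/2}\,\|w\circ f\|_2 .
\end{aligned}\tag{6}
$$

Now add twice (5) to (4). The terms in $\ell u$ cancel. With $C=8/I_K+2/I_K^{\ln}$ we obtain

$$
\mathcal L_\pi[f]+2\|w\circ f\|_2^2
\le\int_0^Tw\Big(8u(1-u)+2u\ln\frac1u\Big)dt
\le C\int_0^Tw\,Q(\partial\{f>t\})\,dt . \tag{7}
$$

By (6) and the inequality $ab\le a^2/8+2b^2$, the right-hand side is at most $\frac{C^2}8\mathcal E(f,f)+2\|w\circ f\|_2^2$. Thus $\alpha\ge8/C^2$. Finally, (2) gives $C\le(2+4/\ln2)/I_K^{\ln}$, which yields the stated constant. □

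**Remark 2.2** Cheeger's inequality is a by-product. The derivative of $\operatorname{Var}_\pi[f\wedge t]$ is $2tu-2(t-\ell)u=2\ell u$. So the term which cancelled above is $2\operatorname{Var}_\pi[f]$, the same term that appears in Rothaus's lemma. If $I_K>0$, then (5) and (6) give

$$
\operatorname{Var}_\pi[f]+\|w\circ f\|_2^2=4\int_0^Twu(1-u)\,dt
\le\frac4{I_K^2}\,\mathcal E(f,f)+\|w\circ f\|_2^2 .
$$

The resulting bound on the variance extends to $L^2(\pi)$ by adding constants and truncating. Hence $\lambda_1\ge I_K^2/4$. For sharp Cheeger inequalities on finite spaces by a different method, see [Mo 07].

## 3 The Best Constant

To reach the best constant we sharpen (3) and avoid using (2).

**Theorem 3.1** *Under assumption (A),*

$$
\alpha\ge\frac{(\ln2)^2}{2}\,(I_K^{\ln})^2 .
$$

*Equality holds for a reversible chain on two points.*

**Proof:**
We keep the reductions and notation of Section 2. Let

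$$
\Lambda(x)=-\frac{\ln(1-x)}x=\sum_{k\ge0}\frac{x^k}{k+1},\qquad 0\le x<1 ,
$$

so that $\Lambda(0)=1$ and $\Lambda(\frac12)=2\ln2$. At levels where $u=1$ we have $r=t$ and $\ell=0$, and the integrands in (4) and (5) vanish. Fix therefore a level with $0<u<1$, and put

$$
v=1-u,\qquad\delta=\Lambda(u\vee v)-\Lambda(\tfrac12)\ge0 .
$$

The definition of $I_K^{\ln}$, applied to the smaller of $\{f>t\}$ and its complement, gives

$$
Q(\partial\{f>t\})\ge I_K^{\ln}\,uv\,(2\ln2+\delta). \tag{8}
$$

We claim that

$$
t\ln\frac tr\le\ell\Big(1+\frac{v\delta}{\ln2}\Big). \tag{9}
$$

Let $y\in[0,1]$ be the conditional mean of $f/t$ given $f\le t$, and let $q=1-y^2$. Then $\ell=tv(1-y)$. Jensen's inequality gives $r^2/t^2\ge u+vy^2=1-vq$, whence

$$
t\ln\frac tr\le-\frac t2\ln(1-vq)=\ell\,\frac{1+y}2\,\Lambda(vq).
$$

Taking $z=1-y$ in $e^{-z}\le1-z+z^2/2$ shows that $\frac{1+y}2\Lambda(q/2)\le1$. Since $\Lambda$ is increasing, this proves (9) for $v\le\frac12$. For $v>\frac12$, the power series gives $\Lambda(vq)-\Lambda(q/2)\le q\delta$, and

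$$
\frac{1+y}2\,q=\frac{(1+y)^2(1-y)}2\le\frac{16}{27}<\frac1{2\ln2}<\frac v{\ln2}.
$$

So (9) holds in this case too.

Use (9) instead of (3) in the integral formula for $\mathcal L_\pi[f]$, and add twice (5). By $\ell\le w$ and (8),

$$
\mathcal L_\pi[f]+2\|w\circ f\|_2^2
\le\frac4{\ln2}\int_{\{0<u<1\}}wuv\,(2\ln2+\delta)\,dt
\le\frac4{I_K^{\ln}\ln2}\int_0^Tw\,Q(\partial\{f>t\})\,dt .
$$

This is the bound (7) with $C=4/(I_K^{\ln}\ln2)$, and $\alpha\ge8/C^2$ follows as before.

For equality, let $S=\{0,1\}$, let $\pi$ be uniform, and let $K$ exchange the two points. Then $I_K^{\ln}=2/\ln2$, so the lower bound equals $2$. The function with values $1\pm\varepsilon$ has $\mathcal E(f,f)=4\varepsilon^2$ and $\mathcal L_\pi[f]=2\varepsilon^2+o(\varepsilon^2)$. Hence $\alpha=2$. □

**Remark 3.2** Many authors put a factor $\frac12$ in $\mathcal E$ and measure the boundary by $Q(A\times A^c)$. For reversible chains this halves both $\alpha$ and $I_K^{\ln}$, and the best constant becomes $(\ln2)^2$.

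## 4 Poincaré Inequalities

Suppose now that $K(x,dy)=k(x,y)\mu(dy)$ and $\pi=h\mu$ for a $\sigma$-finite measure $\mu$. Then $Q$ has density $\rho(x,y)=h(x)k(x,y)$.

Let $\Gamma=\{\gamma_{xy}\}$ be a measurable family of paths, where $\gamma_{xy}$ leads from $x$ to $y$ along edges $e_1,\dots,e_{N(x,y)}\in S\times S$ with $\rho(e_m)>0$. For $p\ge0$ define the weighted length and the *load measure* by

$$
|||\gamma_{xy}|||_p=\sum_{m=1}^{N(x,y)}\rho(e_m)^{-p},\qquad
R(B)=\iint|||\gamma_{xy}|||_p\sum_{m=1}^{N(x,y)}\rho(e_m)^p\,1_B(e_m)\,d\pi(x)d\pi(y).
$$

The *path reconstruction property* of [K 00] concerns the map $G(x,y,m)=(e_m,m,N(x,y))$, defined for $1\le m\le N(x,y)$. Its domain and its range $E_2$ carry $\mu\otimes\mu$ times counting measure. The property requires that $E_2$ be measurable, that $G$ be a bimeasurable bijection onto $E_2$, and that the image measure have a density $h_1$. Writing $(x,y,m)=G^{-1}(e,m,n)$, the constant of [K 00, Theorem 3.1] is

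$$
\kappa^\Gamma(p)=\operatorname*{ess\,sup}_e\,c(e),\qquad
c(e)=\sum_{m,n:\,(e,m,n)\in E_2}|||\gamma_{xy}|||_p\,h(x)h(y)\,h_1(e,m,n)\,\rho(e)^{p-1}.
$$

**Theorem 4.1** *In this setting, if $R\le\kappa Q$ for some $\kappa<\infty$, then*

$$
\operatorname{Var}_\pi[f]\le\frac\kappa2\,\mathcal E(f,f),\qquad f\in L^2(\pi).
$$

*If $\Gamma$ has the path reconstruction property and $\kappa^\Gamma(p)<\infty$, one may take $\kappa=\kappa^\Gamma(p)$.*

**Proof:**
Write $\nabla f(a,b)=f(b)-f(a)$. Telescoping along each path and applying the Cauchy-Schwarz inequality gives

$$
2\operatorname{Var}_\pi[f]=\iint\Big(\sum_m\nabla f(e_m)\Big)^2d\pi\,d\pi\le\int(\nabla f)^2\,dR\le\kappa\,\mathcal E(f,f).
$$

Under the path reconstruction property, the change of variables $G$ turns the definition of $R$ into $R(B)=\int_Bc\,dQ\le\kappa^\Gamma(p)\,Q(B)$. □

**Remark 4.2** The reconstruction property serves only to compute the density $dR/dQ$. The inequality itself does not require that a path be recoverable from one of its edges.
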